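# Pratt's *t* Interval Is Inadmissible for Expected Length, with Bounds on the Possible Gain for a Bounded Normal Mean

Claude

*Autonomous unpublished manuscript*

## 1 Summary

We consider confidence sets of level $1-\alpha>1/2$ for the mean $\mu$ of a normal sample of size $n\ge2$ with unknown variance $\sigma^2$, when $\theta=\sqrt n\,\mu$ lies in $[-\tau,\tau]$. Evans, Hansen and Stark showed that the truncated Pratt $t$ interval has minimax expected measure among scale-invariant procedures if $\tau/\sigma$ is not too large.

We construct an interval with the same confidence level whose expected length is strictly smaller at every $(\theta,\sigma)$ and is at most a constant times $\sigma$. The construction includes $\tau=\infty$. For finite $\tau$, no scale-invariant procedure is minimax at any $\sigma$, and no procedure is minimax at every $\sigma$.

We find the minimax procedure for a given $\sigma$ when $\tau/\sigma$ is below an explicit constant, and also when $\tau/\sigma<2z_{1-\alpha}$ is fixed and $n$ is large. It is unique and is not always an interval. In the second case its advantage over the truncated Pratt interval is asymptotic to an explicit multiple of $n^{-2}$. In contrast, the advantage that one procedure can maintain over a fixed interval of such $\sigma$ vanishes faster than every power of $1/n$. We also prove a bound, suggested numerically by Evans, Hansen and Stark, on the range in which their theorem holds.

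## 2 Introduction

An unknown scale is usually removed from a confidence procedure by Studentizing. The resulting sets can have exact coverage, and their optimality theory runs parallel to the theory for known scale. When the mean is restricted, however, the usual justification for Studentizing is unavailable, because rescaling about a hypothesized mean does not preserve the parameter set. This paper studies what is lost.

### 2.1 The bounded normal mean with unknown variance

Let $\bar X$ and $S^2$ be the sample mean and variance. Put $Y=\sqrt n\,\bar X$ and $\Theta=[-\tau,\tau]$. Let $t$ and $z$ be the $1-\alpha$ quantiles of the $t_{n-1}$ and standard normal distributions. The *truncated Pratt interval* for $\theta$ is

$$\mathcal I_{\rm TP}=[\,0\wedge(Y-tS),\ 0\vee(Y+tS)\,]\cap\Theta. \tag{1}$$

Without truncation, this is the Studentized form of the interval of Pratt [1961]. It is familiar in bioequivalence [Brown et al., 1995, Berger and Hsu, 1996].

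Evans, Hansen and Stark [2005], henceforth EHS, proved that the known-variance analogue of (1) minimizes the maximum expected measure among all confidence sets exactly when $\tau/\sigma\le2z$. For unknown variance, they asked for a procedure that is valid for all $\sigma$ and minimizes the maximum over $\theta$ at each $\sigma$. They showed that (1) is the best scale-invariant procedure when

$$\tau/\sigma\le 2t\sqrt{(n-2)/(n-1)}. \tag{2}$$

They left open whether one procedure can be optimal for all $\sigma$. They also reported numerical evidence that the right side of (2) cannot be raised beyond $2t$.

Two results on testing are the closest antecedents of this work.

- Lehmann and Stein [1948] showed that, for $\alpha<1/2$, the most powerful test of Student's hypothesis against a simple alternative rejects on a ball, and so is not the $t$ test.
- Brown and Sackrowitz [1984] showed that the one-sided $t$ test is inadmissible when an indifference zone separates the hypotheses, and restated their results for confidence procedures.

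Ideas from both papers are used below. Applied to (1), they address the chance of covering false values when $\theta=0$. Expected length at other $\theta$ also depends on how each test behaves on the opposite side of its null value, and arbitrarily close to it.

### 2.2 Improvements in expected length

As $\sigma\to0$, the expected length of (1) tends to $|\theta|$ rather than to zero. Farchione and Kabaila [2008] and Yu and Hoff [2018] give other intervals that are shorter than Student's near zero and longer elsewhere. With known variance, any repair of Pratt's interval must lengthen it at $\theta=0$, where it is uniquely optimal.

With unknown variance there is no such tradeoff. One interval has expected length $O(\sigma)$ and is shorter on average than (1) at every parameter value. Student's interval, by comparison, is admissible when expected length is computed conditionally on $S$ [Leeb and Kabaila, 2017].

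Our lower bounds show that, for large $n$ and within the range $\tau/\sigma<2z$, the maximum expected length of (1) can nevertheless be reduced only slightly.

### 2.3 Outline

§ 3.1 fixes notation and records what we use from EHS. § 3.2 gives the uniform improvement, and § 3.3 treats the minimax problem without invariance. § 3.4 measures the possible gain, and § 3.5 bounds the range (2). Proofs are in § 4.

## 3 Principal Results

### 3.1 Framework, Notation and Assumptions

Throughout, $n\ge2$ and $0<\alpha<1/2$. The bound $\tau$ is positive, and it is finite except in Theorem 1. After a rotation, the sample is

$$X=(Y,V)\sim\mathcal N(\theta e,\sigma^2I_n),\qquad e=(1,0,\dots,0),$$

with density $f_{\theta,\sigma}$. Write $W=|V|=\sqrt{n-1}\,S$, and likewise $x=(y,v)$ and $w=|v|$. To express the results in terms of $\mu$, divide bounds and lengths by $\sqrt n$.

Let $c_\beta$ be the upper $\beta$ quantile of $(Y-\theta)/W$, with $c_0=\infty$. Put $c=c_\alpha$, so that $cW=tS$. Points of the unit sphere of $\mathbb R^n$ are written $\omega=(\omega_1,\omega')$. The standard normal density and cdf are $\phi$ and $\Phi$.

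A procedure is a measurable function $d:\Theta\times\mathbb R^n\to[0,1]$, where $d(\zeta,x)$ is the chance of including $\zeta$ when $X=x$. Nonrandomized sets are identified with their indicators. The class $\mathcal D_\alpha$ consists of the procedures with $\mathbb E_{\zeta,\sigma}d(\zeta,X)\ge1-\alpha$ for all $\zeta\in\Theta$ and all $\sigma>0$. The expected measure is

$$\mathbb L_{\theta,\sigma}(d)=\int_\Theta\mathbb E_{\theta,\sigma}d(\zeta,X)\,d\zeta$$

[Pratt, 1961]. Put $\mathbb L_{\Theta,\sigma}(d)=\sup_{\theta\in\Theta}\mathbb L_{\theta,\sigma}(d)$.

We call $d$ *minimax at $\sigma$* if it minimizes $\mathbb L_{\Theta,\sigma}$ over $\mathcal D_\alpha$. Such a procedure is tuned to $\sigma$ but remains valid for every variance. As in EHS, $d$ is *scale-invariant* if $d(\zeta,x)$ depends on $x$ only through $(y-\zeta)/w$.

We use two results of EHS, numbered as in their 2003 technical report.

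- **(E1)** (Their Theorem 1 and Lemma 2.) For each $\sigma$,
$$\inf_{d\in\mathcal D_\alpha}\mathbb L_{\Theta,\sigma}(d)=\sup_\pi\inf_{d\in\mathcal D_\alpha}\int\mathbb L_{\theta,\sigma}(d)\,\pi(d\theta),$$
where $\pi$ ranges over probability measures on $\Theta$.
- **(E2)** (Their Theorem 3 and Lemma 5.) Under (2), $\mathbb L_{\theta,\sigma}(\mathcal I_{\rm TP})$ is largest at $\theta=0$, and $\mathcal I_{\rm TP}$ minimizes $\mathbb L_{\Theta,\sigma}$ among the scale-invariant members of $\mathcal D_\alpha$.

### 3.2 A uniformly shorter interval

**Theorem 1** *Let $0<\tau\le\infty$, with $\Theta=\mathbb R$ if $\tau=\infty$. There is a nonrandomized interval $\mathcal I_*(X)\subseteq\Theta$ such that, for all $\theta\in\Theta$ and $\sigma>0$,*

1. *$\mathbb P_{\theta,\sigma}(\theta\in\mathcal I_*)\ge1-\alpha$, with strict inequality if $\theta\ne0$;*
2. *$\mathbb L_{\theta,\sigma}(\mathcal I_*)<\mathbb L_{\theta,\sigma}(\mathcal I_{\rm TP})$;*
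3. *$\mathbb L_{\theta,\sigma}(\mathcal I_*)\le C\sigma$, where $C$ depends only on $n$ and $\alpha$.*

Thus $\mathcal I_{\rm TP}$ is inadmissible for expected length within $\mathcal D_\alpha$. The new interval also has higher coverage at every $\theta\ne0$. At $\theta=0$, where $\mathcal I_{\rm TP}$ covers with probability one, only the nominal coverage is asserted.

### 3.3 Minimax sets without invariance

The report of EHS (§ 3.4) states that, by sufficiency, the scale-invariant class contains a minimax procedure for each $\sigma$. In fact it contains none. This does not affect (E2).

**Theorem 2** *For every $\tau$ and $\sigma$, no scale-invariant procedure is minimax at $\sigma$.*

To describe a minimax procedure, let $H(m,r)=\mathbb P(|Z+me|\le r)$, where $Z\sim\mathcal N(0,I_n)$. Choose $\kappa\in(0,1)$ and $b>0$, depending only on $n$ and $\alpha$, so that

$$\max_{m>0}H(m,\kappa m)=H(b,\kappa b)=\alpha. \tag{3}$$

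We show in § 4.3 that these numbers exist and that $b^2\ge n$. For $\zeta>0$ put

$$a=a_\sigma(\zeta)=\tfrac12\Big(\zeta+\sqrt{\zeta^2+4b^2\sigma^2}\Big).$$

Let $d^\sigma$ exclude $\zeta>0$ exactly when

$$|x-(\zeta-a)e|\le\kappa a. \tag{4}$$

Set $d^\sigma(-\zeta,x)=d^\sigma(\zeta,-x)$ and $d^\sigma(0,x)=1$. The tests (4) are those of Lehmann and Stein.

**Theorem 3** *The procedure $d^\sigma$ belongs to $\mathcal D_\alpha$, and every $d\in\mathcal D_\alpha$ satisfies*

$$\mathbb L_{\Theta,\sigma}(d)\ge\mathbb L_{0,\sigma}(d^\sigma)=2\int_0^\tau\Big[1-H\Big(\frac{a-\zeta}\sigma,\frac{\kappa a}\sigma\Big)\Big]d\zeta. \tag{5}$$

*Suppose that*

$$\tau/\sigma\le\tfrac23\Big(b-\sqrt{b^2-n+1}\Big). \tag{6}$$

*Then $d^\sigma$ attains (5), and up to null sets it is the only procedure that is minimax at $\sigma$. No confidence interval, randomized or not, is then minimax at $\sigma$.*

Condition (6) holds for all large $\sigma$, and the radius in (4) increases strictly with $\sigma$. This settles the question of simultaneous optimality.

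**Corollary 1** *No procedure is minimax at every $\sigma>0$.*

### 3.4 The size of the gain

In the next theorem $\alpha$ and $\tau$ stay fixed as $n\to\infty$. The bound on $\mu$ is therefore of order $n^{-1/2}$, as (2) requires.

**Theorem 4**

1. *Fix $\sigma$ with $\tau/\sigma<2z$. For all sufficiently large $n$, the conclusions of Theorem 3 hold without (6). Moreover,*
$$\mathbb L_{\Theta,\sigma}(\mathcal I_{\rm TP})-\inf_{d\in\mathcal D_\alpha}\mathbb L_{\Theta,\sigma}(d)\sim\frac{\sigma z^2}{8n^2}\int_0^{\tau/\sigma}u\,\phi(z-u)\,du. \tag{7}$$
2. *Fix $0<\sigma_1<\sigma_2$ with $\tau/\sigma_1<2z$. For every $A>0$,*
$$\sup_{d\in\mathcal D_\alpha}\ \inf_{\sigma_1\le\sigma\le\sigma_2}\big[\mathbb L_{\Theta,\sigma}(\mathcal I_{\rm TP})-\mathbb L_{\Theta,\sigma}(d)\big]=O(n^{-A}). \tag{8}$$

By Theorem 1 and continuity, the left side of (8) is positive for every $n$.

### 3.5 The range of invariant optimality

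**Theorem 5** *If $\tau/\sigma\ge2t\,\mathbb E\chi_{n-1}/\sqrt{n-1}$, then $\mathcal I_{\rm TP}$ does not minimize $\mathbb L_{\Theta,\sigma}$ even among the scale-invariant members of $\mathcal D_\alpha$.*

**Remark.** Since $\mathbb E\chi_{n-1}<\sqrt{n-1}$, this proves and sharpens the bound $2t$ suggested by EHS. The range (2) can be enlarged by a factor of at most $1+1/(4n)+O(n^{-2})$. We do not determine the exact threshold for fixed $n$, either here or in (6).

## 4 Proofs

### 4.1 Theorem 1

We modify the tests behind (1) twice. The first change gains length of order $\eta$ when $|\theta|/\sigma$ is not small, and loses at most order $\eta^2$ otherwise. The second gains order $\eta^{3/2}$ when $|\theta|/\sigma$ is small, and loses at most that order otherwise.

Here $\eta\in(0,1/2)$ is small, with $\eta^2<\alpha/2$, and will depend only on $n$ and $\alpha$. Constants implied by $\lesssim$ and $\gtrsim$ are positive, depend only on $n$ and $\alpha$, and are uniform in small $\eta$. We ignore the null set $w=0$.

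**Step 1.** For $\zeta\in(0,\tau]$ let $\rho=|x-\zeta e|$, and define

$$\beta=\begin{cases}0,&\rho+\zeta\ge4\tau,\\ \alpha/2,&\rho+\zeta<4\tau,\ \ \zeta<\eta\rho,\\ \eta^2,&\rho+\zeta<4\tau,\ \ \zeta\ge\eta\rho.\end{cases}$$

Accept $\zeta$ when

$$y-c_\beta w\le\zeta\le y+c_{\alpha-\beta}w. \tag{9}$$

In both steps, $-\zeta$ is accepted at $x$ exactly when $\zeta$ is accepted at $-x$. Taking $\beta\equiv0$ would give $\mathcal I_{\rm TP}$.

**Step 2.** This exchange is in the spirit of Brown and Sackrowitz [1984]. Consider the part of the cone $y+cw=1$ with $0<w<c/(1+c^2)$. There $|x-e|=w\sqrt{1+c^2}$ is less than one and increases with $w$, while $|x|^2=(1-cw)^2+w^2$ decreases.

Hence there are numbers $r_1>r_2>0$ and open sets $N_1,N_2\subset\{|x-e|<1,\ y<1\}$, invariant under orthogonal transformations of $v$ and each meeting the cone, such that

$$\sup_{N_1}|x-e|<\inf_{N_2}|x-e|,\qquad |x|\ge r_1\text{ on }N_1,\qquad |x|\le r_2\text{ on }N_2. \tag{10}$$

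Choose nondegenerate compact intervals $J_i\subset(0,\infty)$ so that the sector $S_i=\{y/w\in J_i\}$ meets the cone inside $N_i$. The four sectors $\pm S_1,\pm S_2$ are disjoint. None of these choices depends on $\eta$.

Put $u(x)=y+c_{\alpha-\eta^2}w$ and $\delta=\eta^{3/2}$. Define

$$A_1=\{x\in S_1:1-\delta\le u(x)<1\},\qquad A_2=\{x\in S_2:1\le u(x)<1+\delta'\},$$

where $\delta'$ makes the two volumes equal. Both $\delta'$ and the common volume are of order $\delta$. For small $\eta$, the closure of $A_i$ lies in $N_i$.

On $\zeta N_i$ we have $\rho<\zeta$, so $\beta=\eta^2$. Step 1 therefore rejects $\zeta$ on $\zeta A_1$ and accepts it on $\zeta A_2$. Reverse these two decisions. Let $\mathcal I_*(x)$ be the closure of the set of accepted values, or $\{0\}$ if there are none.

**The set is an interval.** The argument for Step 1 adapts that of Yu and Hoff [2018]. For fixed $x$, both $\rho+\zeta$ and $\zeta-\eta\rho$ are nondecreasing in $\zeta$. So $\beta$ is nonincreasing for $\zeta>0$.

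Write the tests for all $\zeta\ne0$ as $y-c^-(\zeta)w\le\zeta\le y+c^+(\zeta)w$. Then $c^+$ is nonincreasing and $c^-$ is nondecreasing. This remains true across zero because $\beta\le\alpha/2$. Apart from the point zero, Step 1 thus accepts an interval.

If $x\in S_1$, Step 2 appends $(u,u/(1-\delta)]\cap\Theta$. When this set is nonempty, the adjacent point $u$ was already accepted. If $x\in S_2$, Step 2 deletes $(u/(1+\delta'),u]\cap\Theta$. This is a terminal segment, because values just above $u$ are rejected or lie outside $\Theta$. The sectors $-S_i$ are handled symmetrically.

**Coverage.** Under $(\zeta,\sigma)$, the ratio $(Y-\zeta)/W$ is independent of $\rho$. So (9) holds with probability exactly $1-\alpha$. By (10), $f_{\zeta,\sigma}$ is larger on $\zeta A_1$ than on $\zeta A_2$. Step 2 therefore strictly increases the coverage.

Now consider the value zero. If $|x|<4\tau$ and $|y|<c_{\alpha/2}w$, all small $\zeta$ are accepted. If $|x|>4\tau$, then $\beta\equiv0$, and all small $\zeta$ of at least one sign are accepted. In both cases $0\in\mathcal I_*$. This proves part 1.

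**Length.** If $|x|<2\tau$, then $\beta\ge\eta^2$ throughout $\Theta$. Step 1 gives length at most $2c_{\eta^2}w$, and Step 2 adds $\lesssim\delta w$. If $|x|\ge2\tau$, the length is at most $2\tau\le2|x-\theta e|$. Since $w\le|x-\theta e|$, part 3 follows once $\eta$ is fixed.

**Comparison of risks.** The construction commutes with a common rescaling of $x$, $\zeta$ and $\tau$, so take $\sigma=1$. For a procedure with $d(-\zeta,x)=d(\zeta,-x)$,

$$\mathbb L_{\theta,1}(d)=\int_0^\tau\!\!\int d(\zeta,x)\bar f(x)\,dx\,d\zeta,\qquad \bar f(x)=2(2\pi)^{-n/2}e^{-(|x|^2+\theta^2)/2}\cosh(\theta y).$$

Let $G_1$ and $G_2$ be the reductions in risk made by the two steps. Fix $\theta_0\in(0,1)$ with $r_3^2:=(1-\theta_0^2)r_1^2>r_2^2$.

The length bound just given shows that $G_2\gtrsim-\delta$ for all $\theta$. If $|\theta|\le\theta_0$, then $1\le\cosh(\theta y)\le e^{\theta_0^2|x|^2/2}$, and (10) gives

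$$G_2\gtrsim\delta\int_0^\tau\zeta^n\big(e^{-r_2^2\zeta^2/2}-e^{-r_3^2\zeta^2/2}\big)d\zeta\gtrsim\delta\,(1\wedge\tau)^{n+3}. \tag{11}$$

To treat $G_1$, define a cap and a band on the unit sphere:

$$C_\beta=\{\omega_1>c_\beta|\omega'|\},\qquad B_\beta=\{c|\omega'|<\omega_1\le c_{\alpha-\beta}|\omega'|\}.$$

Each occupies the fraction $\beta$ of the sphere. Since $\bar f$ is even, polar coordinates about $\zeta e$ give

$$G_1=\int_0^\tau\!\!\int_0^\infty\rho^{n-1}\Big[\int_{C_\beta}\bar f(\rho\omega+\zeta e)\,d\omega-\int_{B_\beta}\bar f(\rho\omega-\zeta e)\,d\omega\Big]d\rho\,d\zeta. \tag{12}$$

Call the bracket with the shifts $\pm\zeta e$ removed the *unshifted bracket*. It is nonnegative, because $\omega_1$ is positive on $B_\beta$ and larger on $C_\beta$. It is strictly positive if $\beta>0$ and $\theta\ne0$.

Suppose first that $\tau\le\theta_0$. All points involved in (12) have $|x|\le4\tau$, where $|\nabla\bar f|\lesssim\tau$. Removing the shifts shows that

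$$G_1\gtrsim-\tau^{n+1}\Big(\int_0^{4\eta\tau}\zeta\,d\zeta+\eta^2\int_0^\tau\zeta\,d\zeta\Big)\gtrsim-\eta^2\tau^{n+3}.$$

Suppose next that $\tau>\theta_0$. The part of (12) with $\beta=\eta^2$ is at least $-2(c_{\alpha-\eta^2}-c)\mathbb EW\gtrsim-\eta^2$. Let $G_1'$ be the part with $\beta=\alpha/2$. We bound it separately for large and for bounded $|\theta|$.

*Large $|\theta|$.* A newly accepted $\zeta>0$ in this part has $0<\zeta-y\le c_{\alpha/2}w$, so $\zeta<\eta\rho\lesssim\eta w$. The resulting loss is $\lesssim\eta$.

For large positive $\theta$, the event $\{|X-\theta e|<\theta/2,\ c_{\alpha/2}W<\theta/4\}$ has probability at least $1/2$. On this event, every $\zeta\in(0,\eta\theta/4)$ has $\beta=\alpha/2$, is rejected by (9), and belongs to $\mathcal I_{\rm TP}$. The resulting gain is at least $\eta\theta/8$. Hence there is $\theta_1>\theta_0$, independent of $\eta$ and $\tau$, such that $G_1'\ge\eta$ for $|\theta|\ge\theta_1$.

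*Bounded $|\theta|$.* For $|\theta|\le\theta_1$ we have $|\nabla\bar f(x)|\lesssim e^{-|x|^2/4}$. Since $\zeta<\eta\rho<\rho/2$, removing the shifts changes $G_1'$ by

$$\lesssim\int_0^\infty\rho^{n-1}(\eta\rho)^2e^{-\rho^2/16}\,d\rho\lesssim\eta^2.$$

So $G_1'\gtrsim-\eta^2$. If also $|\theta|\ge\theta_0$, compactness bounds the unshifted bracket away from zero for $\rho\in[\theta_0,2\theta_0]$. For these $\rho$, every $\zeta<\eta\rho$ occurs in (12) with $\beta=\alpha/2$. Thus $G_1'\gtrsim\eta$ for small $\eta$.

Altogether,

$$\begin{aligned}|\theta|\le\theta_0:&\qquad G_1\gtrsim-\eta^2(1\wedge\tau)^{n+3},&&G_2\gtrsim\eta^{3/2}(1\wedge\tau)^{n+3};\\ |\theta|>\theta_0:&\qquad G_1\gtrsim\eta,&&G_2\gtrsim-\eta^{3/2}.\end{aligned}$$

A single small $\eta$ makes $G_1+G_2>0$ for all $\theta$ and $\tau$. □

### 4.2 Theorem 2

Suppose that a scale-invariant $d$ is minimax at $\sigma$. The supremum in (E1) is attained, because $\Theta$ is compact and an infimum of weakly continuous functions of $\pi$ is upper semicontinuous. For a maximizing $\pi$, the procedure $d$ minimizes

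$$\int_\Theta\int d(\zeta,x)f_\pi(x)\,dx\,d\zeta,\qquad f_\pi=\int f_{\theta,\sigma}\,\pi(d\theta), \tag{13}$$

over $\mathcal D_\alpha$.

The function $\zeta\mapsto f_\pi(\zeta e)$ is analytic and nonconstant. Its derivative $g(\zeta)$ is therefore bounded away from zero on some interval $J\subset\Theta$. By reflection, assume that $g>0$ there. Symmetry in $v$ gives $\nabla f_\pi(\zeta e)=g(\zeta)e$.

For $\zeta\in J$, the rejection function $\psi=1-d(\zeta,\cdot)$ is constant on rays from $\zeta e$ and has spherical average at most $\alpha$. On the ball $B=\{|x-\zeta e|<r\}$, replace it by $\psi'=1[y-\zeta>kr]$. Here $k\in(0,1)$ is chosen so that this region fills the fraction $\alpha$ of $B$, which is possible because $\alpha<1/2$.

The fraction of the sphere of radius $\rho$ on which $\psi'=1$ is nondecreasing in $\rho$, whereas every null density decreases in $\rho$. So the conditional rejection probability given $B$ is at most $\alpha$, for every variance. The modified procedure is in $\mathcal D_\alpha$.

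Among functions such as $\psi$, the integral $\int_B(y-\zeta)\psi$ is largest for the indicator of the cone $y-\zeta>cw$. The region of $\psi'$ has the same volume in $B$ as this cone, and uniquely maximizes the integral among sets of that volume. By scaling, $\int_B(y-\zeta)(\psi'-\psi)\ge k'r^{n+1}$ for a constant $k'>0$. Also $\int_B(\psi'-\psi)\ge0$. Taylor's theorem now gives

$$\int_B(\psi'-\psi)f_\pi\ge k'g(\zeta)r^{n+1}-O(r^{n+2}),$$

uniformly on $J$. For small $r$ the modification reduces (13), a contradiction. □

### 4.3 Theorem 3

For $\kappa<1$, $H(m,\kappa m)$ is at most $\Phi(-(1-\kappa)m)$ and at most a constant times $(\kappa m)^n$. So the maximum in (3) is attained and is continuous and strictly increasing in $\kappa$. It tends to zero as $\kappa\to0$. Since $H(m,m)\to1/2$ as $m\to\infty$, it exceeds $\alpha$ for $\kappa$ near one. Thus (3) has a solution.

**The lower bound.** We include the Lehmann–Stein argument for completeness. Take $\sigma=1$, so that $a-\zeta=b^2/a$. Under $(\zeta,s)$, the ball (4) has probability $H(a/s,\kappa a/s)\le\alpha$, with equality at $s=a/b>1$. Hence $d^1\in\mathcal D_\alpha$.

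For this $s$, the ratio $f_{0,1}/f_{\zeta,s}$ is a strictly decreasing function of the distance from

$$-\zeta e/(s^2-1)=(\zeta-a)e.$$

By the Neyman–Pearson lemma, (4) is the almost everywhere unique most powerful level-$\alpha$ test against $(0,1)$. Integrating over $\zeta$ shows that $d^1$ uniquely minimizes $\mathbb L_{0,1}$. This proves (5). It also shows that $d^1$ is uniquely minimax whenever its risk on $\Theta$ is largest at zero.

**The maximum risk.** With $m=b^2/a$ and $r=\kappa a$,

$$\mathbb L_{\theta,1}(d^1)=2\tau-\int_0^\tau[H(m+\theta,r)+H(m-\theta,r)]\,d\zeta.$$

It suffices to show that, under (6), $H(\cdot,r)$ is convex on $[m-\tau,\infty)$.

Let $M(u)=\mathbb Ee^{u\omega_1}$ for uniform $\omega$, and let $R(u)=uM(u)/M'(u)$. The divergence theorem and polar coordinates give, for a constant $K>0$,

$$\partial_\ell H(\ell,r)=-Kr^{n-1}e^{-(\ell^2+r^2)/2}M'(\ell r),\qquad \partial_rH(\ell,r)=Kr^{n-1}e^{-(\ell^2+r^2)/2}M(\ell r).$$

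Stationarity in (3) therefore gives $R(\kappa b^2)=b^2$. Since $mr=\kappa b^2$, we have $R(mr)=b^2$ for every $\zeta$. The identity $M''+(n-1)M'/u=M$ shows that, for $\ell>0$, $\partial_\ell^2H(\ell,r)$ has the sign of

$$\ell^2+n-1-R(\ell r). \tag{14}$$

We need two properties of $R$.

- If $M(u)=\sum_jM_ju^{2j}$, then $M_j>0$ and $M'(u)/u=\sum_jM_ju^{2j}/(n+2j)$. So $R$ increases from $R(0+)=n$. In particular $b^2\ge n$.
- Since $\log M$ is convex, $R(u)/u$ decreases.

By (6), $m-\tau\ge b-3\tau/2\ge\sqrt{b^2-n+1}$. For $m-\tau\le\ell\le m$, it follows that $R(\ell r)\le b^2\le\ell^2+n-1$.

For $\ell\ge m$, we have $R(\ell r)\le b^2\ell/m=a\ell$, so (14) is at least $\ell^2-a\ell+n-1$. This quadratic is nonnegative at $\ell=m$. It increases thereafter, because $\zeta\le\tau\le m$ implies $a\le2m$. Convexity follows.

**The set is disconnected.** At $x=ye$, the value $\zeta>0$ is excluded exactly when

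$$-b^2/a-\kappa a\le y\le-b^2/a+\kappa a.$$

As $\zeta$ increases from zero, $a$ increases from $b$. The left endpoint initially increases from $-b(1+\kappa)$, since its derivative in $a$ is $1-\kappa>0$ at $a=b$.

Take $y$ just above $-b(1+\kappa)$. Then small positive values of $\zeta$ are excluded, some larger values in $\Theta$ are included, and small negative values are included. These strict inequalities persist on an open set of $x$ and on three open intervals of $\zeta$. So no random interval has $d^1$ as its inclusion function almost everywhere. This argument does not use (6). □

### 4.4 Theorem 4

For $\zeta\in(0,\tau]$ write $x=\zeta e-\rho\omega$. Let $F(u)=\mathbb P(\omega_1>u)$ for uniform $\omega$, and define $q$ by $F(q)=\alpha$. The interval $\mathcal I_{\rm TP}$ excludes $\zeta$ on the cone $\mathcal K=\{\omega_1>q\}$.

The density $p_n=-F'$ is proportional to $(1-u^2)^{(n-3)/2}$ on $(-1,1)$. Hence $F$ is convex on $[0,\infty)$ for $n\ge3$, and $\sup p_n=O(\sqrt n)$. Also $n^{-1/2}p_n(u/\sqrt n)\to\phi(u)$ locally uniformly, and $\sqrt n\,q\to z$.

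For part 1, take $\sigma=1$. Put

$$\gamma=\sqrt{1-\kappa^2},\qquad s=a/b,\qquad \lambda=\log(\gamma b/\sqrt n),\qquad \xi=\log\big(\rho/(s\sqrt n)\big).$$

The ball (4) is $\{\omega_1\ge h\}$, where

$$h=\frac{\rho^2+\gamma^2a^2}{2a\rho}=\gamma\cosh(\xi-\lambda).$$

Under $(\zeta,s)$, the variable $\xi$ has the law of $\log(\chi_n/\sqrt n)$. So $\sqrt{2n}\,\xi$ converges in distribution to a standard normal variable $G$.

**Lemma 1** *As $n\to\infty$, $\sqrt n\,\gamma\to z$ and $b\sim n/z$. Under $(\zeta,s)$, $n^{3/2}(h-q)$ converges in distribution to $z(G^2-1)/4$, and each of its absolute moments is eventually bounded.*

**Proof of Lemma 1.** We have

$$\cosh(\xi-\lambda')-1=\frac{(\chi_n-\sqrt n\,e^{\lambda'})^2}{2\chi_n\sqrt n\,e^{\lambda'}}.$$

So $n(\cosh(\xi-\lambda')-1)$ has eventually bounded moments whenever $\lambda'=O(n^{-1/2})$.

Changing $m$ in (3) amounts to changing $\lambda$. By (3) and Jensen's inequality,

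$$F(\gamma)\ge\mathbb EF(h)=F(q)\ge\mathbb EF(\gamma\cosh\xi)\ge F(\gamma\,\mathbb E\cosh\xi).$$

Thus $1\le q/\gamma\le\mathbb E\cosh\xi=1+(1+o(1))/(4n)$, and $\sqrt n\,\gamma\to z$. It follows that

$$\mathbb E\,n[F(\gamma)-F(h)]=n[F(\gamma)-F(q)]=(z\phi(z)+o(1))\,n(q/\gamma-1) \tag{15}$$

has upper limit at most $z\phi(z)/4$.

Suppose that $\sqrt{2n}\,\lambda\to l\in[-\infty,\infty]$ along a subsequence. The nonnegative integrand in (15) then converges in distribution to $z\phi(z)(G-l)^2/4$, interpreted as infinite if $l$ is infinite. By Fatou's lemma, (15) has lower limit at least $z\phi(z)(1+l^2)/4$.

Therefore $\sqrt n\,\lambda\to0$ and $n(q/\gamma-1)\to1/4$. All the assertions follow. □

**Proof of part 1.** Since $1-s^{-2}=\zeta/a$,

$$\frac{f_{0,1}}{f_{\zeta,s}}=\Lambda\,e^{\zeta\rho(\omega_1-h)},\qquad \Lambda=s^n\exp\big(\zeta\gamma^2a/2-\zeta^2/2\big).$$

We have $s=1+\zeta/(2b)+O(b^{-2})$. Lemma 1 then gives $\Lambda\to e^{\zeta z-\zeta^2/2}$, uniformly for $\zeta\le\tau$.

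The ball and the cone both have probability $\alpha$ under $(\zeta,s)$. The excess power of the ball at $(0,1)$ is therefore

$$\Delta_n(\zeta)=\Lambda\,\mathbb E_{\zeta,s}\int_h^q\big(e^{\zeta\rho(u-h)}-1\big)p_n(u)\,du.$$

On the range of integration, $u-h\le q-\gamma=O(n^{-3/2})$. So $n^2$ times the inner integral lies between zero and

$$C\,(\rho/\sqrt n)\,\big(n^{3/2}(h-q)\big)^2\exp(C\rho n^{-3/2}),$$

with $C$ independent of $n$ and $\zeta$. This bound is uniformly integrable for large $n$. Expanding the exponential and using $\mathbb E(G^2-1)^2=2$, we obtain

$$n^2\Delta_n(\zeta)\to e^{\zeta z-\zeta^2/2}\,\frac{\zeta\phi(z)}2\cdot\frac{2z^2}{16}=\frac{z^2}{16}\,\zeta\,\phi(z-\zeta),$$

boundedly in $\zeta$. Hence

$$\mathbb L_{0,1}(\mathcal I_{\rm TP})-\mathbb L_{0,1}(d^1)=2\int_0^\tau\Delta_n(\zeta)\,d\zeta$$

is asymptotic to the right side of (7).

It remains to show that both risks are largest at zero for large $n$. For $\mathcal I_{\rm TP}$ this is (E2). The procedure $d^1$ excludes $\zeta$ when $\zeta-Y\ge\rho h$, and $\rho h\to z$ in probability under each $(\theta,1)$. Thus

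$$\mathbb L_{\theta,1}(d^1)\to L(\theta):=\int_0^\tau[\Phi(z-\zeta+\theta)+\Phi(z-\zeta-\theta)]\,d\zeta.$$

Each risk function is the convolution of $\phi$ with a function bounded by $2\tau$. The third derivatives are therefore uniformly bounded, and the convergence holds in $C^2(\Theta)$.

Since $|z-\tau|<z$, we have $L''(0)=2\phi(z)-2\phi(z-\tau)<0$. Also, for $\theta>0$,

$$L'(\theta)=\mathbb P(|G-z|<\theta)-\mathbb P(|G-(z-\tau)|<\theta)<0.$$

The risks are even in $\theta$, so for large $n$ their maximum on $\Theta$ is at zero. Uniqueness and disconnectedness follow from § 4.3. □

**Proof of part 2.** The idea is that the $t$ test is almost most powerful against a smooth mixture over $\sigma$.

Fix an integer $N>\max(2A,1)$. Let $g(\sigma)$ be proportional to $\exp\{-1/[(\sigma-\sigma_1)(\sigma_2-\sigma)]\}$ on $(\sigma_1,\sigma_2)$ and zero elsewhere, with $\int g\,d\sigma/\sigma=1$. With $D=\sigma\,\partial_\sigma$, we have $|D^ig|\le Cg^{1-1/N}$ for $i\le N$. Constants in this proof do not depend on $n$, on $\zeta$, or on the procedure.

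Define

$$f_g=\int f_{0,\sigma}\,g\,\frac{d\sigma}\sigma=\int f_{\zeta,\sigma}\exp\Big(\frac{\zeta\rho\omega_1}{\sigma^2}-\frac{\zeta^2}{2\sigma^2}\Big)g\,\frac{d\sigma}\sigma.$$

Let $\tilde f$ be the last expression with $\omega_1$ replaced by $q$. Then $f_g\ge\tilde f$ on $\mathcal K$, and $f_g\le\tilde f$ off $\mathcal K$. So every rejection function $\psi$ satisfies

$$\int(\psi-1_{\mathcal K})f_g\le\int(\psi-1_{\mathcal K})\tilde f. \tag{16}$$

We now approximate $\tilde f$ by a mixture of null densities. Put $\nu=\rho^2/(n\sigma^2)-1$. The exponential factor in $\tilde f$ is

$$\exp\Big(\frac{\zeta\sqrt n\,q}\sigma\sqrt{1+\nu}-\frac{\zeta^2}{2\sigma^2}\Big)=\sum_{j<N}k_j(\sigma)\nu^j+O\big(|\nu|^Ne^{C|\nu|}\big).$$

On $[\sigma_1,\sigma_2]$, the $k_j$ and their first $N$ derivatives are uniformly bounded, and $k_0$ is bounded away from zero. Under $(\zeta,\sigma)$, $\nu$ has the law of $\chi_n^2/n-1$. So the remainder contributes $O(n^{-N/2})$ to $\tilde f$ in $L^1(dx)$.

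Since $Df_{\zeta,\sigma}=n\nu f_{\zeta,\sigma}$ and $D\nu=-2(1+\nu)$, integration by parts gives, for smooth compactly supported $k(\sigma)$,

$$\int k\,\nu^{j+1}f_{\zeta,\sigma}\frac{d\sigma}\sigma=\frac1n\int\big[(2jk-Dk)\nu^j+2jk\,\nu^{j-1}\big]f_{\zeta,\sigma}\frac{d\sigma}\sigma.$$

Repeated use removes all powers of $\nu$. Up to the stated $L^1$ error,

$$\tilde f=\int f_{\zeta,\sigma}\,\tilde g(\sigma)\,\frac{d\sigma}\sigma,\qquad|\tilde g-k_0g|\le Cn^{-1}g^{1-1/N}.$$

The function $\tilde g$ can be negative only where $g=O(n^{-N})$. Its negative part is therefore $O(n^{-N})$.

If $\psi$ has level $\alpha$ for every $\sigma$, then $\int(\psi-1_{\mathcal K})f_{\zeta,\sigma}\in[-1,0]$. Hence the right side of (16) is at most $Cn^{-N/2}$. Negative $\zeta$ are handled symmetrically. Integrating over $\zeta$ gives

$$\int\big[\mathbb L_{0,\sigma}(\mathcal I_{\rm TP})-\mathbb L_{0,\sigma}(d)\big]g(\sigma)\frac{d\sigma}\sigma\le2\tau Cn^{-N/2}$$

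for every $d\in\mathcal D_\alpha$. Some $\sigma\in[\sigma_1,\sigma_2]$ satisfies the same bound. Now (8) follows from (E2) and $\mathbb L_{\Theta,\sigma}(d)\ge\mathbb L_{0,\sigma}(d)$. □

### 4.5 Theorem 5

Take $\sigma=1$. Put $Q=cW$ and $m=\tau/2$, so that the hypothesis reads $m\ge\mathbb EQ$. Write

$$L(\theta)=\mathbb L_{\theta,1}(\mathcal I_{\rm TP})=\mathbb E\int_0^\tau[\Phi(Q-\zeta+\theta)+\Phi(Q-\zeta-\theta)]\,d\zeta.$$

We first show that $L(\tau)>L(0)$. If $\Psi'=\Phi$, the difference is a third difference:

$$L(\tau)-L(0)=\mathbb E\big[\Psi(Q+\tau)-3\Psi(Q)+3\Psi(Q-\tau)-\Psi(Q-2\tau)\big]=\tau^3\,\mathbb Ep'(Q-m).$$

Here $p=\phi*p_0$, and $p_0$ is the density of a sum of three independent uniform variables on $[-m,m]$.

The function $-p_0'(r)/r$ is constant on $(0,m]$ and decreases to zero on $[m,3m]$. So $p_0$ is a one-dimensional marginal of the radially nonincreasing density $-p_0'(r)/(2\pi r)$ on $\mathbb R^3$. Convolution with the standard normal density on $\mathbb R^3$ preserves radial monotonicity. Thus $p'(r)=-rk(r)$ for $r>0$, where $k$ is positive, bounded, nonincreasing, and tends to zero.

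Let $f_Q$ be the density of $Q$, and put $\Delta(r)=f_Q(m+r)-f_Q(m-r)$. For $0\le r<m$,

$$\log\frac{f_Q(m+r)}{f_Q(m-r)}=(n-2)\log\frac{m+r}{m-r}-\frac{2mr}{c^2}.$$

This is convex in $r$ and vanishes at zero. For $r>m$, $\Delta(r)>0$. Hence there is $r_0\in[0,m]$ with $\Delta\le0$ to its left and $\Delta\ge0$ to its right. It follows that

$$\mathbb Ep'(Q-m)=-\int_0^\infty rk(r)\Delta(r)\,dr>-k(r_0)\int_0^\infty r\Delta(r)\,dr=k(r_0)(m-\mathbb EQ)\ge0.$$

So the maximizers of $L$ on $\Theta$ form a compact set that excludes zero.

Now use the equal-tailed $t$ test for $|\zeta|<\eta$, and leave the other tests unchanged. The new procedure is scale-invariant and lies in $\mathcal D_\alpha$. Uniformly on $\Theta$, its risk is $L(\theta)-\eta\,g(\theta)+O(\eta^2)$, where

$$g(\theta)=\mathbb P_{\theta,1}(|Y|>c_{\alpha/2}W)-\mathbb P_{\theta,1}(cW<|Y|\le c_{\alpha/2}W).$$

This is the radial integral of the unshifted bracket in (12) with $\beta=\alpha/2$. It is therefore continuous, and positive for $\theta\ne0$. For small $\eta$, the maximum risk strictly decreases. □
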